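# Sharp Normal Approximation for the Joint Law of a Local Linear Smoother and a Weighted Median Filter

Claude

*Autonomous unpublished manuscript*

## Abstract

Edges in a blurred and noisy image can be flagged by comparing a local linear smoother with a center weighted median filter. Kang, Mukherjee and Qiu (2018) proved that the two outputs are jointly asymptotically normal at a continuity point of an $n\times n$ image, for a fixed center weight $W$ and a window radius $k\asymp n^a$ with $0<a<1/3$. This paper approximates the joint law in total variation. Suppose that the noise is i.i.d. and centered, with a finite third moment and a positive, locally Lipschitz density. For fixed $W$, a normal law with finite-sample centering and covariance then has error $O(1/k)$ at every pixel of every bounded image, and this order is optimal. With an exponential moment, the relative error on rare events is also controlled. Suppose further that the noise has median zero, the image is smooth with nonzero Laplacian at the point, $k\to\infty$ and $k/n\to0$. Then the original limit holds if and only if $k=o(n^{2/3})$ and $W=o(k)$. When the third moment is nonzero, its exact rate is $\min\{1,k^{-1}+k^3/n^2+W^2/k^2\}$. For Gaussian noise, the Epanechnikov kernel and fixed odd $W$, the first term is replaced, up to $O(k^{-2})$, by the relative error in Gauss's circle problem.

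*Keywords:* Bandwidth; Edge detection; Local limit theorem; Moderate deviations; Nonparametric regression; Total variation; Weighted median.

# 1 Introduction

A linear smoother and a median filter respond differently to an edge. Where the image is smooth they estimate the same intensity, and near an edge they tend to separate. Their difference is therefore a natural local test statistic. Its distribution has to be known accurately, because the test is repeated at every pixel, at a small significance level, and with windows of moderate size.

The usual model for the observed intensities is
$$Z_{ij}=m(i/n,j/n)+\varepsilon_{ij},\qquad i,j=1,\dots,n,\tag{1}$$
where $m=G\{f\}$ is the true image $f$ after blurring. In a disc of radius $k$ around a pixel, Kang, Mukherjee and Qiu (2018), hereafter KMQ, compute the local linear kernel (LLK) estimate $\hat a$ with kernel $K$ and the center weighted median (CWM) $\tilde a$ with center weight $W$. They deblur the pixel when $|\hat a-\tilde a|$ is large. Suppose that the errors are i.i.d. with mean and median zero, variance $\sigma^2$ and density $\psi$, and let $m_0$ be the value of $m$ at the pixel. Their Proposition 1 states that
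$$k\begin{pmatrix}\hat a-m_0\\ \tilde a-m_0\end{pmatrix}\xrightarrow{d}N(0,\Sigma),\qquad 
\Sigma=\begin{pmatrix}\sigma^2\iint K^2&\dfrac{E|\varepsilon|}{2\pi\psi(0)}\\[2mm] \dfrac{E|\varepsilon|}{2\pi\psi(0)}&\dfrac1{4\pi\psi(0)^2}\end{pmatrix}\tag{2}$$
at a continuity point, under smoothness conditions, for fixed $W$ and $k\asymp n^a$ with $0<a<1/3$.

Joint normality of a sample mean and a sample median goes back to Laplace (cf., Ferguson (1999)). For local quantile estimators, normal limits are usually derived from a Bahadur representation (e.g., Bhattacharya and Gangopadhyay (1990), Chaudhuri (1991)). That method also yields (2) for fixed $W$ and $k=o(n^{2/3})$, and we do not claim this extension as new. With $N$ observations, however, its standardized remainder has order $N^{-1/4}$, and it says nothing about densities. Finer results exist for i.i.d. order statistics (Reiss (1989)), for i.i.d. sums with lattice and non-lattice components (Babu and Singh (1989)), and for $L_1$ regression with a random design (De Angelis et al. (1993)). The closest work known to us is Portnoy (2012). It approximates the density of a regression quantile with relative error $O(N^{-1/2}\log^{3/2}N)$ at standardized distances $O(\sqrt{\log N})$, under a Cramér-type condition on the non-constant regressors. It does not treat the joint law with a linear smoother.

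This paper treats that joint law for independent, non-identically distributed observations and two unrelated sets of weights of size $O(1/N)$. Under moment and local density conditions, we obtain the optimal order $N^{-1/2}$ in total variation and a Cramér-type relative error for Borel sets. No smoothness of the image and no arithmetic condition on the weights is needed. At smooth points with nonzero Laplacian, we then determine exactly when (2) holds, and we find its rate for skewed noise and for Gaussian noise.

The proofs start from an exact density formula of the kind given by Koenker and Bassett (1978), and they use exponential tilting as in Daniels (1954). The main step is a local limit theorem for a sum of pivotal probabilities. It rests on the identity behind the Margulis–Russo formula (Russo (1981)) and is related to the estimates for influences of halfspaces in Matulef et al. (2010).

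Section 2 states the results and applies them to the choice of threshold. Section 3 discusses their limitations. The conditions and proofs are in the appendix.

# 2 Methodology

Subsection 2.1 deals with an arbitrary pixel, Subsection 2.2 with continuity points, and Subsection 2.3 with the threshold. We write $d_{TV}$ for the total variation distance between laws.

## 2.1 Joint Law at an Arbitrary Pixel

Index the $N$ pixels of the window by $j$. Write $Z_j=\mu_j+\varepsilon_j$ with $E\varepsilon_j=0$, and let $F_j$ be the distribution function of $Z_j$. The two filters have the form
$$\hat a=\sum_j\ell_jZ_j,\qquad \tilde a=\inf\Big\{t:\sum_jw_j\mathbf 1(Z_j\le t)\ge p\Big\}.\tag{3}$$
For the CWM filter, $p=1/2$ and $w_j=1/(N+W-1)$, except that the center pixel has $W\ge 1$ times this weight. The LLK weights are given in Appendix A. In this subsection the weights and the level $p\in(0,1)$ are general.

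Let $\xi$ solve $\sum w_jF_j(\xi)=p$, and let $\gamma_j$ be the density of $Z_j$ near $\xi$. Put $\bar\gamma=\sum w_j\gamma_j$ and $D=\bar\gamma(\xi)$, and define
$$U=\sqrt N\begin{pmatrix}\hat a-\sum\ell_j\mu_j\\ \tilde a-\xi\end{pmatrix},\qquad V=N\operatorname{Cov}\begin{pmatrix}\sum\ell_j\varepsilon_j\\ -D^{-1}\sum w_j\mathbf 1(Z_j\le\xi)\end{pmatrix}.$$
Conditions (C1)–(C3) in Appendix B involve a single constant $A$. They require weights of size $O(1/N)$, independent errors with bounded variances, and densities bounded above and below on $I=[\xi-1/A,\xi+1/A]$. Set
$$\delta_N=\max_jE\big[\varepsilon_j^2\min(1,|\varepsilon_j|/\sqrt N)\big],\qquad \omega_N=\sup_{t\in I}\frac{|\bar\gamma(t)-D|}{1+\sqrt N|t-\xi|}.$$

**Theorem 1.** *Under (C1)–(C3), there is a constant $C$ depending only on $A$ such that*
$$d_{TV}\big(U,N(0,V)\big)\le C(\delta_N+\omega_N).$$

For an i.i.d. sample, the bound tends to zero under the classical assumptions of a finite variance and a density that is positive and continuous at $\xi$. It is $O(N^{-1/2})$ when the third absolute moments are bounded and $\bar\gamma$ is Lipschitz. The proof of Theorem 3(iv) shows that no normal law can achieve a smaller order in general.

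In model (1), suppose that the errors are i.i.d. and centered, with a finite third moment and a positive, locally Lipschitz density. For fixed $W$ and all large $k<n/2$, Theorem 1 gives an error of at most $C/k$ at every pixel, including edge and border pixels. The constant depends on the image only through $\sup|m|$.

Condition (C4) adds an exponential moment and Lipschitz continuity of the densities on $I$. Write $L_\alpha=\log(e/\alpha)$.

**Theorem 2.** *Under (C1)–(C4), there is a constant $C$ depending only on $A$ such that, for every Borel set $\mathcal H\subset\mathbb R^2$ whose $N(0,V)$-measure $\alpha$ is at least $\exp(-N^{1/3})$,*
$$\left|\frac{P(U\in\mathcal H)}{\alpha}-1\right|\le\frac{CL_\alpha^{3/2}}{\sqrt N}.$$

For half-planes, this is the same error and range as in Cramér's theorem for a sum of independent variables.

## 2.2 Exact Rates at Continuity Points

We return to the LLK and CWM filters, with $W$ allowed to depend on $n$. Condition (C5) takes the place of KMQ's (B1)–(B4). It requires that $m$ be $C^2$ near the limiting pixel location $\mathbf x_0$, and that the errors be i.i.d. with mean and median zero, finite variance, and a density that is positive and Lipschitz near zero. Of the bandwidth it requires only $k\to\infty$ and $k/n\to0$. Put
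$$U^*=k(\hat a-m_0,\tilde a-m_0)^T,\qquad \rho_n=d_{TV}\big(U^*,N(0,\Sigma)\big),$$
$$\delta=E\big[\varepsilon^2\min(1,|\varepsilon|/k)\big],\qquad \Delta_W=\frac{W}{2\pi k\psi(0)}.$$
Note that $\delta\to0$. We write $\nabla^2m$ for the Laplacian.

**Theorem 3.** *Assume (C5). The following hold for large $n$, with constants that do not depend on $n$, $k$ or $W$.*

*(i) If $W\le k$, the law of $U^*$ is within total variation distance $C(\delta+k^3/n^2)$ of*
$$\tfrac12N\big((0,\Delta_W)^T,\Sigma\big)+\tfrac12N\big((0,-\Delta_W)^T,\Sigma\big).$$

*(ii) For every $W$, $\rho_n\le C(\delta+k^3/n^2+W^2/k^2)$.*

*(iii) If $\nabla^2m(\mathbf x_0)\ne0$, then (2) holds if and only if $k=o(n^{2/3})$ and $W=o(k)$. In that case it holds in total variation.*

*(iv) If $\nabla^2m(\mathbf x_0)\ne0$, $E|\varepsilon|^3<\infty$ and $E\varepsilon^3\ne0$, then*
$$\rho_n\asymp\min\Big\{1,\ \frac1k+\frac{k^3}{n^2}+\frac{W^2}{k^2}\Big\}.$$

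In case (iv) the best rate is $n^{-1/2}$. It is attained at $k\asymp n^{1/2}$, outside the range covered by KMQ.

The simulations of KMQ use Gaussian noise, the Epanechnikov kernel and $W=3$. In that setting the term $1/k$ disappears. Let $\Sigma^*$ be the matrix $\Sigma$ with the explicit factor $\pi$ in (2) replaced by $N/k^2$, where $N$ is now the number of lattice points in the closed disc of radius $k$.

**Theorem 4.** *Assume (C5), with Gaussian errors, $K(u,v)=(2/\pi)(1-u^2-v^2)_+$, and $W$ a fixed odd integer. Then, for large $n$,*
$$d_{TV}\big(U^*,N(0,\Sigma^*)\big)\le C\big(k^{-2}+k^3/n^2\big).$$
*If also $\nabla^2m(\mathbf x_0)\neq0$, then*
$$\rho_n+\frac1{k^2}\asymp\min\Big\{1,\ \frac{1+|N-\pi k^2|}{k^2}+\frac{k^3}{n^2}\Big\}.$$

Finding the rate in (2) for Gaussian noise thus amounts to Gauss's circle problem for integer radii. For instance, the estimate $N-\pi k^2=O(k^{0.63})$ of Huxley (2003) gives $\rho_n=O(k^{-1.37}+k^3/n^2)$. Using $\Sigma^*$ in place of $\Sigma$ removes this source of error at no cost.

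## 2.3 Parameter Selection

The threshold suggested by (2) for a test of level $\alpha$ is
$$u_n=k^{-1}\Phi^{-1}(1-\alpha/2)\,(\Sigma_{11}+\Sigma_{22}-2\Sigma_{12})^{1/2}.$$
Weak convergence justifies it only for fixed $\alpha$. The next result allows $\alpha$ to decrease with $n$.

**Corollary 1.** *Assume (C5), let $W$ be fixed, and suppose that $Ee^{c|\varepsilon|}<\infty$ for some $c>0$. If $\vartheta_n=L_\alpha^{3/2}/k+L_\alpha^{1/2}k^3/n^2\to0$, then*
$$P(|\hat a-\tilde a|>u_n)=\alpha\{1+O(\vartheta_n)\}.$$

In particular, Bonferroni levels $\alpha\asymp n^{-2}$ have vanishing relative error when $(\log n)^{3/2}\ll k\ll n^{2/3}(\log n)^{-1/6}$.

# 3 Concluding Remarks

We have replaced the weak limit (2) by a finite-sample total variation bound that also applies near edges. At smooth points with nonzero Laplacian, we have found the exact range of $k$ and $W$ in which (2) holds.

Several questions remain. First, the errors are assumed independent, and the constants deteriorate as the contrast in the window grows relative to the noise. Second, Corollary 1 uses the true values of $\sigma^2$, $\psi(0)$ and $E|\varepsilon|$, which KMQ estimate from residuals. Third, the lower bound in Theorem 4 does not resolve errors of order $k^{-2}$. Finally, the results concern one pixel at a time and do not describe the dependence between overlapping windows.

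# References

Babu, G. J. and Singh, K. (1989). On Edgeworth expansions in the mixture cases. *The Annals of Statistics*, 17(1):443–447.

Bhattacharya, P. K. and Gangopadhyay, A. K. (1990). Kernel and nearest-neighbor estimation of a conditional quantile. *The Annals of Statistics*, 18(3):1400–1415.

Chaudhuri, P. (1991). Nonparametric estimates of regression quantiles and their local Bahadur representation. *The Annals of Statistics*, 19(2):760–777.

Daniels, H. E. (1954). Saddlepoint approximations in statistics. *The Annals of Mathematical Statistics*, 25(4):631–650.

De Angelis, D., Hall, P., and Young, G. A. (1993). Analytical and bootstrap approximations to estimator distributions in $L^1$ regression. *Journal of the American Statistical Association*, 88:1310–1316.

Devroye, L., Mehrabian, A., and Reddad, T. (2018). The total variation distance between high-dimensional Gaussians. arXiv:1810.08693.

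Ferguson, T. S. (1999). Asymptotic joint distribution of sample mean and a sample quantile. Unpublished note, UCLA.

Huxley, M. N. (2003). Exponential sums and lattice points III. *Proceedings of the London Mathematical Society*, 87(3):591–609.

Kang, Y., Mukherjee, P. S., and Qiu, P. (2018). Efficient blind image deblurring using nonparametric regression and local pixel clustering. *Technometrics*, 60(4):522–531.

Ko, S.-J. and Lee, Y. H. (1991). Center weighted median filters and their applications to image enhancement. *IEEE Transactions on Circuits and Systems*, 38(9):984–993.

Koenker, R. and Bassett, G. (1978). Regression quantiles. *Econometrica*, 46(1):33–50.

Matulef, K., O'Donnell, R., Rubinfeld, R., and Servedio, R. A. (2010). Testing halfspaces. *SIAM Journal on Computing*, 39(5):2004–2047.

Petrov, V. V. (1975). *Sums of Independent Random Variables*. Springer.

Portnoy, S. (2012). Nearly root-$n$ approximation for regression quantile processes. *The Annals of Statistics*, 40(3):1714–1736.

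Reiss, R.-D. (1989). *Approximate Distributions of Order Statistics*. Springer.

Russo, L. (1981). On the critical percolation probabilities. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 56:229–237.

# Appendix

## A Filter Weights and Moments

The kernel $K$ is a radially symmetric probability density on the unit disc and is Lipschitz there. Let $K_j$ be the kernel weight of pixel $j$. Let $v_j\in\mathbb R^3$ consist of $1$ and the two offsets of that pixel from the center, divided by $k$. Then
$$\ell_j=K_j\,(1,0,0)\Big(\sum_iK_iv_iv_i^T\Big)^{-1}v_j,\qquad \sum_j\ell_j=1.$$
If $k<n/2$, the window contains a quarter disc. The eigenvalues of $k^{-2}\sum K_iv_iv_i^T$ are then bounded below for large $k$, so $|\ell_j|\le C/N$.

Now assume (C5). The window is a full disc, $N=\pi k^2+O(k)$, and $\ell_j=K_j/\sum K_i$. Riemann sums give
$$k^2\sum\ell_j^2=\iint K^2+O(1/k),\qquad k^4\sum\ell_j^3\to\iint K^3.\tag{4}$$
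For the Epanechnikov kernel the first error is $O(k^{-2})$. Indeed, the midpoint rule for $K$ or $K^2$ errs by $O(k^{-4})$ on each interior cell and by $O(k^{-3})$ on each of the $O(k)$ cells meeting the circle.

Let $W$ be fixed and $p=1/2+O(1/k)$. Theorem 1 assigns to $U^*$ the mean $\beta=k(\sum\ell_j\mu_j-m_0,\ \xi-m_0)^T$ and the covariance $\Sigma_n=k^2V/N$. We have $\mu_j-m_0=O(k/n)$, and the linear Taylor terms of $m$ cancel in both weighted sums by symmetry. Monotonicity gives $\xi-m_0=O(k/n+|p-1/2|)$. The error distribution function satisfies $\Psi(d)=1/2+\psi(0)d+O(d^2)$. Hence
$$\beta_1=\frac{k^3}{2n^2}\Big\{\nabla^2m(\mathbf x_0)\iint u^2K+o(1)\Big\},\qquad 
\beta_2=\frac{k(p-\frac12)}{\psi(0)}+O\Big(\frac{k^3}{n^2}+k(p-\tfrac12)^2\Big).\tag{5}$$
Next, $E[\varepsilon\mathbf 1(\varepsilon\le d)]=-E|\varepsilon|/2+O(d^2)$ and $\Psi(d)\{1-\Psi(d)\}=1/4+O(d^2)$. Both $\sum w_j^2$ and $\sum\ell_jw_j$ equal $1/N+O(N^{-2})$, and $D=\psi(0)+O(\max_j|\xi-\mu_j|)$. Therefore
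$$\Sigma_n=\Sigma+O(1/k+k/n),\qquad\text{where } k/n\le 1/k+k^3/n^2.\tag{6}$$
Relations (5) and (6) remain true if the center pixel is deleted and the weights are renormalized. In the setting of Theorem 4, $\psi'(0)=0$ gives $D=\psi(0)+O(k^2/n^2)$, and so
$$\Sigma_n=\Sigma^*+O(k^{-2}+k^2/n^2).\tag{7}$$

## B Technical Details

The regularity conditions are as follows, with $A\ge1$.

- **(C1)** $\sum\ell_j=\sum w_j=1$, $|\ell_j|\le A/N$ and $0\le w_j\le A/N$.
- **(C2)** The $\varepsilon_j$ are independent, $E\varepsilon_j=0$ and $E\varepsilon_j^2\le A$.
- **(C3)** On $I=[\xi-1/A,\xi+1/A]$, each $Z_j$ has a density $\gamma_j$ with $1/A\le\gamma_j\le A$.
- **(C4)** $Ee^{|\varepsilon_j|/A}\le A$, and each $\gamma_j$ is Lipschitz on $I$ with constant $A$.
- **(C5)** In (1), the errors are i.i.d. with mean and median zero and finite variance. Near zero they have a Lipschitz density $\psi$ with $\psi(0)>0$. The kernel is as in Appendix A. The pixel location tends to an interior point $\mathbf x_0$ near which $m$ is $C^2$. The integer $k$ satisfies $k\to\infty$ and $k/n\to0$.

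For fixed $W$ and large $n$, (C5) implies (C1)–(C3) with a fixed $A$, with $\omega_N\le C/k$ and $\delta_N\le C\delta$.

Throughout, $\eta=N^{-1/2}$. The positive constants $c$ and $C$ may change from line to line and depend only on the constants in the hypotheses. The centered normal density with variance or covariance $\Gamma$ is $\varphi_\Gamma$. For bivariate normal laws with covariance eigenvalues in $[c,C]$, we use the estimate
$$d_{TV}\big(N(\beta,\Gamma),N(\beta',\Gamma')\big)\asymp\min\{1,|\beta-\beta'|+\|\Gamma-\Gamma'\|\}\tag{8}$$
(Devroye et al. (2018)).

In Lemmas 1 and 2, $B=(B_j)$ consists of $N$ independent Bernoulli variables with means $p_j\in[c,1-c]$. A *linear form* is a linear combination of the $B_j-p_j$ with coefficients bounded by $C\eta$. We fix a linear form $T$ with coefficients $b_j\ge0$ satisfying $\sum b_j^2\ge1$. For a function $H$ of $B$, let $H^{i,0}$ and $H^{i,1}$ be its values with $B_i$ set to $0$ and $1$. The pivotal event
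$$\mathcal P_i(x)=\{T^{i,0}<x\le T^{i,1}\}$$
does not depend on $B_i$, and it implies $|T-x|\le C\eta$.

**Lemma 1.** *For every linear form $L$ and interval $J$, $E[(1+|L|)\mathbf 1(T\in J)]\le C(|J|+\eta)$.*

*Proof.* We may assume that $N$ is large. Split the indices into two sets, each with $\sum b_j^2\ge1/3$, and write $T=T'+T''$ and $L=L'+L''$ accordingly. By the Berry–Esseen theorem, each of $T'$ and $T''$ falls in any translate of $J$ with probability at most $C(|J|+\eta)$. Condition on the first set to bound the terms with $1$ and $|L'|$, and on the second to bound the term with $|L''|$. Since $E|L'|+E|L''|\le C$, the result follows. $\square$

**Lemma 2.** *Let $R$ be a linear form, $v\in[c,C]$ and $0\le\lambda_i\le C\eta$. Put $\Gamma=\operatorname{Cov}(R,T)+\operatorname{diag}(v,0)$, where $\operatorname{Cov}(R,T)$ is the $2\times2$ covariance matrix, and*
$$\Pi(s,x)=\sum_i\lambda_iE\big[\varphi_v(s-R^{i,1})\mathbf 1_{\mathcal P_i(x)}\big].$$
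*Then $\sup_{s,x}|\Pi(s,x)-(\sum\lambda_ib_i)\varphi_\Gamma(s,x)|\le C\eta$.*

*Proof.* The eigenvalues of $\Gamma$ lie in $[c,C]$, because $\det\Gamma\ge v\operatorname{Var}T$ and the trace is bounded.

First, fix $s$ and $x<x'$. Put $J=[x,x')$ and $H=\varphi_v(s-R)\mathbf 1(T\in J)$. We have
$$\mathbf 1_{\mathcal P_i(x)}-\mathbf 1_{\mathcal P_i(x')}=\mathbf 1(T^{i,1}\in J)-\mathbf 1(T^{i,0}\in J)$$
and $|R^{i,1}-R^{i,0}|\le C\eta$. Therefore
$$\Pi(s,x)-\Pi(s,x')=\sum_i\lambda_iE[H^{i,1}-H^{i,0}]+O\Big(\eta\sum_i\lambda_iP(T^{i,0}\in J)\Big).$$
The first sum equals $E[LH]$, where $L=\sum\lambda_i(B_i-p_i)/\{p_i(1-p_i)\}$ is a linear form. Lemma 1 now gives
$$|\Pi(s,x)-\Pi(s,x')|\le C(|x-x'|+\eta).\tag{9}$$

Next, take a probability density with a finite first moment whose characteristic function vanishes outside $[-1,1]$. Scale it by $\eta/c_0$, with $c_0$ a small constant, and convolve in $x$. By (9), this changes $\Pi$ by $O(\eta)$, and the same holds for $\varphi_\Gamma$. By Fourier inversion it suffices to prove
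$$\int_{|\theta|\le c_0/\eta}\int_{\mathbb R}\Big|\hat\Pi(u,\theta)-\Big(\sum\lambda_ib_i\Big)\hat\varphi_\Gamma(u,\theta)\Big|\,du\,d\theta\le C\eta.\tag{10}$$
Let $\chi_j$ be the characteristic function of the $j$th summand of $(R,T)$, and let $\varrho=|u|+|\theta|$. Integrating $e^{\mathrm i\theta x}$ over $(T^{i,0},T^{i,1}]$ gives
$$\hat\Pi(u,\theta)=e^{-vu^2/2}\sum_i\lambda_ib_i\,\chi_i^*\prod_{j\ne i}\chi_j,\qquad |\chi_i^*|\le1,\quad \chi_i^*=1+O(\eta\varrho).$$
The factor $e^{-vu^2/2}$ makes the region $|u|>c_0/\eta$ negligible in (10).

In the remaining region, let $d_j$ be the variance of the $j$th summand of $uR+\theta T$, and let $d=\sum d_j$. For small $c_0$ these summands are bounded by one. Thus $|\chi_j|\le e^{-d_j/3}$ and $|\chi_j-e^{-d_j/2}|\le C\eta^3\varrho^3$. Telescoping the product gives
$$\Big|\chi_i^*\prod_{j\ne i}\chi_j-e^{-d/2}\Big|\le C\eta(1+\varrho^3)e^{-d/3}.$$
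Since $d+vu^2$ is the quadratic form of $\Gamma$ and $\sum\lambda_ib_i\le C$, (10) follows. $\square$

**Lemma 3.** *Let $Y_j$ be at most $N$ independent variables with total variance $v\in[c,C]$ and $\sum E|Y_j|^3\le C\Lambda$, where $\Lambda\ge c\eta$. Suppose that, for each $j$ in a set $\mathcal G$ of at least $cN$ indices, $Y_j$ has a density between $c/\eta$ and $C/\eta$ on an interval $J_j$ of length at least $c\eta$. Let $\mathcal E$ be the event that $Y_j\in J_j$ for at least two $j\in\mathcal G$. Then $P(\sum Y_j\in\cdot\,,\mathcal E)$ has a continuous density $g$, and*
$$\sup_s\Big|g(s)-\varphi_v\Big(s-\sum EY_j\Big)\Big|\le C\Lambda.$$

*Proof.* Let $\phi$ be the characteristic function of the sum and $\phi_{\mathcal E}$ its restriction to $\mathcal E$. For $j\in\mathcal G$, the law of $Y_j$ contains a uniform law on $J_j$ with weight at least $c$. Hence
$$|Ee^{\mathrm iuY_j}|\le1-c\min(1,\eta^2u^2).\tag{11}$$
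The standard estimate (Petrov (1975), Chapter V, Lemma 1) is
$$\big|\phi(u)e^{-\mathrm iu\sum EY_j}-e^{-vu^2/2}\big|\le C\Lambda|u|^3e^{-cu^2},\qquad |u|\le c/\Lambda.$$
By (11), $|\phi(u)|\le e^{-cu^2}$ for $|u|\le1/\eta$, so the estimate extends to that whole range. Also $|\phi-\phi_{\mathcal E}|\le P(\mathcal E^c)\le Ce^{-cN}$.

For $|u|>1/\eta$, decompose $\mathcal E$ according to the first two indices $j\in\mathcal G$ with $Y_j\in J_j$. This writes $\phi_{\mathcal E}$ as a sum of at most $N^2$ products. In each product, the two distinguished factors have squared $L^2$ norms at most $C/\eta$, by Plancherel's theorem. Every other factor from $\mathcal G$ has modulus at most $1-c$, either by (11) or because $P(Y_j\notin J_j)\le1-c$. Therefore $\int_{|u|>1/\eta}|\phi_{\mathcal E}|\le Ce^{-cN}$, and Fourier inversion completes the proof. $\square$

We return to (3), assume (C1)–(C3), and translate so that $\xi=0$. Chebyshev's inequality and (C3) give $|\mu_j|\le C$. Put $a_j=\sqrt N\ell_j$ and $b_j=\sqrt Nw_j$. Then $|a_j|,b_j\le A\eta$ and $\sum b_j^2\ge1$.

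Call $j$ *good* if $|a_j|\ge\eta/2$. Since $\sum|\ell_j|\ge1$, at least $N/(2A)$ indices are good. Let $\mathcal E$ now be the event that at least two good indices have $Z_j\in I\setminus\{\tilde a\}$. Define
$$\Lambda(h)=\eta\max_jE\big[|\varepsilon_j|^3e^{Ah\eta|\varepsilon_j|}\big].$$
By (C3), both $\Lambda(h)$ and $\delta_N$ are at least $c\eta$.

**Lemma 4.** *The eigenvalues of $V$ lie in $[c,C]$. There are constants $c_1>0$ and $C_1\ge1$ with the following property. Write $h=C_1(1+|z|)$. On the set $\{z:h\Lambda(h)\le c_1\}$, the measure $P(U\in\cdot\,,\mathcal E)$ has a density $q$ satisfying*
$$\big|\log\{q(z)/\varphi_V(z)\}\big|\le Ch^3\{\Lambda(h)+\omega_N\}.$$

*Proof.* Write $z=(s,r)$, $t=\eta r$ and $\Lambda=\Lambda(h)$. For small $c_1$, $N$ is large, $Ah\eta\le1$ and $|t|\le1/(2A)$. Put
$$B_j=\mathbf 1(Z_j\le t),\qquad X_j=\big(a_j\varepsilon_j,\ b_j\{B_j-F_j(t)\}\big),\qquad (S,T)=\sum_jX_j,$$
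$$x_t=\sqrt N\Big\{p-\sum w_jF_j(t)\Big\}=-\int_0^r\bar\gamma(\eta r')\,dr',\qquad y=(s,x_t).$$
Let $\Gamma_t$ be the covariance matrix of $(S,T)$. For every value of $B$, each good index contributes at least $c\eta^2$ to $\operatorname{Var}(S\mid B)$. Hence $\det\Gamma_t\ge\operatorname{Var}T\cdot E\operatorname{Var}(S\mid B)\ge c$, and the eigenvalues of $\Gamma_t$ lie in $[c,C]$. The same holds for $V$, which is the covariance matrix of $(S,-T/D)$ at $t=0$.

*Step 1: an exact formula.* Almost surely there are no ties in $I$. Given $Z_i=t$, we have $\tilde a=t$ exactly when
$$\sum_{j\ne i}w_jB_j<p\le w_i+\sum_{j\ne i}w_jB_j,$$
which is the event $\mathcal P_i(x_t)$. Let $\mathcal E_i$ be the event that at least two good $j\ne i$ have $Z_j\in I$. Let $g_i(\cdot\mid B)$ be the density of $P(\sum_{j\ne i}a_j\varepsilon_j\in\cdot\,,\mathcal E_i\mid B)$, which is continuous by Lemma 3. Summing over the index at which $\tilde a$ is attained gives
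$$q(z)=\sum_i\lambda_iE\big[\mathbf 1_{\mathcal P_i(x_t)}\,g_i(s_i\mid B)\big],\qquad \lambda_i=\eta\gamma_i(t),\quad s_i=s-a_i(t-\mu_i).\tag{12}$$

*Step 2: tilting.* Let $\kappa_j(\tau)=\log Ee^{\tau\cdot X_j}$ and $\kappa=\sum\kappa_j$. For $|\tau|\le h$, define $\tilde P$ by $d\tilde P/dP=\exp\{\tau\cdot(S,T)-\kappa(\tau)\}$. The observations remain independent under $\tilde P$.

We have $|\tau\cdot X_j|\le Ah\eta|\varepsilon_j|+1$. The inequality $e^x\le1+xe^x$ gives $E[\varepsilon_j^2e^{Ah\eta|\varepsilon_j|}]\le A+Ah\Lambda\le C$. Together with Jensen's inequality, this yields $1\le e^{\kappa_j(\tau)}\le C$. Consequently:

- $\tilde E\varepsilon_j^2\le C$ and $\tilde E|\varepsilon_j|^3\le C\Lambda/\eta$;
- the tilted density of $Z_j$ lies in $[c,C]$ on $I$, so $\tilde P(B_j=1)\in[c,1-c]$;
- $\kappa_j(\tau)=O(h^2\eta^2)$, and the third derivatives of $\kappa$ are $O(\Lambda)$.

It follows that
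$$\kappa(\tau)=\tfrac12\tau^T\Gamma_t\tau+O(h^3\Lambda),\qquad \kappa''(\tau)=\Gamma_t+O(h\Lambda).$$
Since $|y|\le C|z|$, we can choose $C_1$ large and then $c_1$ small so that $|\Gamma_t^{-1}y|\le h$ and $\tau\cdot y-\kappa(\tau)<0$ on $|\tau|=h$. This function vanishes at the origin, so it has an interior maximizer, which we take as $\tau$ from now on. Then
$$\tilde E(S,T)=y,\qquad \tau\cdot y-\kappa(\tau)=\tfrac12y^T\Gamma_t^{-1}y+O(h^3\Lambda).\tag{13}$$
On $\mathcal P_i(x_t)$, when $\sum_{j\ne i}a_j\varepsilon_j=s_i$, we have $\sum_{j\ne i}X_j=y+O(\eta)$. Changing measure in the coordinates $j\ne i$ therefore turns (12) into
$$q(z)=e^{\kappa(\tau)-\tau\cdot y+O(h\eta)}\sum_i\lambda_i\tilde E\big[\mathbf 1_{\mathcal P_i(x_t)}\,\tilde g_i(s_i\mid B)\big],\tag{14}$$
where $\tilde g_i$ is defined like $g_i$ but under $\tilde P$.

*Step 3: evaluating the sum.* Under $\tilde P$, both $T-x_t$ and $R=\tilde E(S\mid B)-s$ are linear forms. The conditional variance of $a_j\varepsilon_j$ is affine in $B_j$ and is $O(\eta^2)$. Hence the conditional variance of $S$ is $v+\eta L$, where $v$ is its mean and $L$ is a linear form. This conditional variance lies in $[c,C]$ for every $B$.

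Removing the index $i$ changes the conditional mean by $O(\eta)$ and the conditional variance by $O(\eta^2)$. Apply Lemma 3 given $B$. For a good $j$, the interval $J_j$ corresponds to the part of $I$ on the side of $t$ prescribed by $B_j$. We obtain
$$\tilde g_i(s_i\mid B)=\varphi_v(-R^{i,1})+O(\Lambda+\eta|L|).$$
By Lemma 1, the error term contributes $O(\Lambda)$ to the sum in (14).

For the main term, apply Lemma 2 to $R$ and $T-x_t$ at the point $(0,0)$. Here $\sum\lambda_ib_i=\bar\gamma(t)$, and $\Gamma=\kappa''(\tau)$ by the law of total covariance. The sum in (14) is therefore $\bar\gamma(t)\varphi_{\kappa''(\tau)}(0)+O(\Lambda)$, and its leading term lies in $[c,C]$. For small $c_1$, (13) and (14) give
$$q(z)=\bar\gamma(t)\,\varphi_{\Gamma_t}(y)\,e^{O(h^3\Lambda)}.$$
Finally,
$$\Gamma_t=\Gamma_0+O(h\eta),\qquad \bar\gamma(t)=D+O(h\omega_N),\qquad x_t=-Dr+O(h^2\omega_N).$$
Both $\bar\gamma(t)$ and $D$ lie in $[1/A,A]$, and both $x_t$ and $Dr$ are $O(h)$. Since $D\varphi_{\Gamma_0}(s,-Dr)=\varphi_V(z)$, the lemma follows. $\square$

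***Proof of Theorem 1.*** Since $\delta_N\ge c\eta$, we may assume that $N$ is large. Replace $\varepsilon_j$ by $\max\{-\sqrt N,\min(\varepsilon_j,\sqrt N)\}$. The data change with probability at most $\delta_N$, and each $F_j$ is unchanged on $I$. Each mean moves by at most $\eta\delta_N$. Thus the centering of $U$ and the matrix $V$ move by $O(\delta_N)$. By (8), it suffices to treat the modified data.

Their centered errors are bounded by $2\sqrt N$ and have third absolute moments at most $8\sqrt N\delta_N$. Hence $\Lambda(h)\le8\delta_Ne^{2Ah}$. For a large constant $C_2$, Lemma 4 gives
$$q(z)\ge\varphi_V(z)\big\{1-C_2(\delta_N+\omega_N)e^{C_2|z|}\big\}$$
wherever $h\Lambda(h)\le c_1$, and the right side is negative elsewhere. Integration yields
$$P(U\in\mathcal H)\ge\int_{\mathcal H}\varphi_V-C(\delta_N+\omega_N)$$
for every Borel set $\mathcal H$. Applying this also to the complement proves the theorem. $\square$

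***Proof of Theorem 2.*** Again we may assume that $N$ is large. Under (C4), $\omega_N\le A\eta$, and $\Lambda(h)\le C\eta$ for $h\le\sqrt N/(2A^2)$. For a small constant $c_2$, Lemma 4 gives
$$|\log(q/\varphi_V)|\le C\eta(1+|z|^3)\qquad\text{on } |z|\le c_2\sqrt N.$$
After decreasing $c_2$, this implies $|q-\varphi_V|\le C\eta e^{-c|z|^2}$ on the same ball.

Bernstein's inequality for $\hat a$, and Hoeffding's inequality for $\sum w_j\mathbf 1(Z_j\le t)$ at small fixed $t$ of either sign, give $P(|U|>c_2\sqrt N)\le Ce^{-cN}$. The normal law satisfies the same bound. On $\mathcal E^c$, almost surely at most two good observations lie in $I$, so $P(\mathcal E^c)\le Ce^{-cN}$. All these terms are $O(\eta\alpha)$.

Split the part of $\mathcal H$ inside the ball at $|z|^2=C_3L_\alpha$. On the inner part, $\eta L_\alpha^{3/2}\le C$ gives $|q/\varphi_V-1|\le C\eta L_\alpha^{3/2}$, so the error is at most $C\eta L_\alpha^{3/2}\alpha$. On the outer part the error is at most $C\eta e^{-cC_3L_\alpha}$, which is $O(\eta\alpha)$ for large $C_3$. $\square$

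***Proof of Theorem 3.*** Put $r_n=\delta+k^3/n^2$, so that $r_n\ge c/k$. Give the center pixel the label $0$.

(i) Let $Q_\pm$ be the equally weighted quantiles of the other $N-1$ observations at the levels $1/2\pm W/\{2(N-1)\}$. Directly from (3),
$$\tilde a=\min\{\max(Z_0,Q_-),Q_+\},$$
as in Ko and Lee (1991). Define
$$U_\pm=k\Big(\sum_{j\ne0}\ell_j(Z_j-m_0),\ Q_\pm-m_0\Big)^T.$$
These vectors are independent of $\varepsilon_0$. By Theorem 1, (5), (6) and (8), the law of $U_\pm$ is within $Cr_n$ of $N((0,\pm\Delta_W)^T,\Sigma)$.

We have $U^*=U_{\operatorname{sign}\varepsilon_0}+(k\ell_0\varepsilon_0,0)^T$ unless $|\varepsilon_0|\le\max_\pm|Q_\pm-m_0|$. The exceptional event has probability at most
$$\sum_\pm E\min(1,C|Q_\pm-m_0|)\le Cr_n,$$
by the approximation just obtained. Given $\varepsilon_0$, the shift $k\ell_0\varepsilon_0$ changes a normal law by at most $C|\varepsilon_0|/k$ in total variation. Each sign has probability $1/2$, which proves (i).

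(ii) The claim is trivial for $W>k$. For $W\le k$, a second-order Taylor expansion of $\varphi_\Sigma$ shows that the mixture in (i) is within $C\Delta_W^2$ of $N(0,\Sigma)$.

(iii) Sufficiency follows from (ii). For necessity, note that $\hat a$ does not depend on $W$. Theorem 1 and (5) give
$$|P(\hat a\le m_0)-1/2|\ge c\min(1,k^3/n^2)-C\delta.\tag{15}$$
Thus (2) forces $k^3/n^2\to0$, and hence $r_n\to0$.

If $W\le k$, part (i) gives
$$\big|E\cos\{\psi(0)U_2^*\}-e^{-\psi(0)^2\Sigma_{22}/2}\big|\ge c\Big(1-\cos\frac W{2\pi k}\Big)-Cr_n\ge\frac{cW^2}{k^2}-Cr_n.\tag{16}$$
If $W>k$, let $Q_+^{(k)}$ be the value of $Q_+$ for center weight $k$. By (3), $\tilde a>t$ whenever $Z_0>t$ and $Q_+^{(k)}>t$. Write $\bar\Phi=1-\Phi$ and $\Delta_k=1/\{2\pi\psi(0)\}$. For fixed $x>0$,
$$P(U_2^*>x)\ge\tfrac12\bar\Phi\big((x-\Delta_k)/\Sigma_{22}^{1/2}\big)-Cr_n.$$
For a sufficiently large fixed $x$, this gives
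$$P(U_2^*>x)\ge\bar\Phi\big(x/\Sigma_{22}^{1/2}\big)+c-Cr_n.\tag{17}$$
By (16) and (17), (2) also forces $W/k\to0$.

(iv) Now $\delta\le C/k$, so the upper bound is (ii). Let $\phi$ be the characteristic function of $U_1^*$, and let $\varsigma^2\le C$ be its variance. For fixed $u$,
$$\phi(u)=\exp\{\mathrm iu\beta_1-\varsigma^2u^2/2-\mathrm i\kappa_3u^3/6+o(1/k)\},\qquad \kappa_3=E\varepsilon^3\,k^3\sum\ell_j^3.$$
By (4), $|\kappa_3|\asymp1/k$. Hence
$$\phi(2)\overline{\phi(1)}^{\,2}=\exp\{-3\varsigma^2-\mathrm i\kappa_3+o(1/k)\}$$
has an imaginary part of modulus at least $c/k$. For any normal law the same expression is real. So $U_1^*$ is at total variation distance at least $c/k$ from every normal law, and in particular $\rho_n\ge c/k$.

Now (15) gives $\min(1,k^3/n^2)\le C\rho_n$. If $k^3/n^2\ge1$ we are done. Otherwise $r_n\le C\rho_n$, and (16) and (17) give $\min(1,W^2/k^2)\le C\rho_n$. $\square$

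***Proof of Theorem 4.*** We refine the proof of Lemma 4, keeping its notation and its choice of $\tau$, for $|z|\le c_2\sqrt N$. With $\xi=0$, we have $|\mu_j|\le Ck/n$. Put $\nu=\eta(\eta+k/n)$, so that $\eta|t-\mu_j|\le Ch\nu$.

The number $N+W-1$ is odd. Each non-central pixel has $b_j=b:=\sqrt N/(N+W-1)$, and $b_0=Wb$. For $i\ne0$, the event $\mathcal P_i(x_t)$ therefore fixes a single lattice value of the second coordinate of $\sum_{j\ne i}X_j$, namely $x_t-b\{1/2-F_i(t)\}$. Let $G_i$ be the density of $\sum_{j\ne i}X_j$ with respect to Lebesgue measure times counting measure. Argue as for (12), without the event $\mathcal E$, and drop the term $i=0$. The density $q^*$ of $U$ satisfies
$$q^*(z)\ge\sum_{i\ne0}\lambda_iG_i(y-o_i),\qquad o_i=\big(a_i(t-\mu_i),\ b\{\tfrac12-F_i(t)\}\big).$$
Here $o_i=O(h\nu)$ and also $o_i=O(\eta)$. Tilting gives
$$G_i(y-o_i)=e^{\kappa(\tau)-\tau\cdot y+O(h^2\nu)}\,\tilde G_i(y-o_i),$$
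and Fourier inversion gives
$$\tilde G_i(y-o_i)=\frac b{4\pi^2}\int_{\mathbb R\times[-\pi/b,\pi/b]}e^{-\mathrm i\zeta\cdot(\tilde EX_i-o_i)}\prod_{j\ne i}\tilde Ee^{\mathrm i\zeta\cdot(X_j-\tilde EX_j)}\,d\zeta.$$

Write $\zeta=(u,\theta)$, and fix a small $c_0$. For $|\zeta|>c_0/\eta$, every good non-central factor has modulus at most $1-c$. When $\eta|u|$ exceeds a small constant, this follows from (11) applied given $B_j$. Otherwise $c\le|b\theta|\le\pi$, and the factor's modulus is within $C\eta|u|$ of $|\tilde Ee^{\mathrm i\theta bB_j}|\le1-c$. The tilted density of $a_j\varepsilon_j$ is at most $C/\eta$ for good $j$, so Plancherel's theorem in $u$ applies to two such factors. This region contributes $O(e^{-cN})$.

For $|\zeta|\le c_0/\eta$, the integrand equals
$$\exp\big\{-\tfrac12\zeta^T\kappa''(\tau)\zeta+\mathrm iP_3(\zeta)+O\big(\eta^2(|\zeta|^2+|\zeta|^4)\big)\big\},$$
where $P_3$ is a real cubic polynomial with coefficients $O(\eta)$. Only the real part contributes, and $\cos P_3=1+O(P_3^2)$. Hence
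$$\tilde G_i(y-o_i)=b\,\varphi_{\kappa''(\tau)}(0)\{1+O(\eta^2)\}.$$
Also $\sum_{i\ne0}\lambda_ib=\bar\gamma(t)\{1+O(\eta^2)\}$.

If $t=\mu_j$, the law of $X_j$ is symmetric. In general, its third moments are therefore $O(\eta^3|t-\mu_j|)$. The fourth derivatives of $\kappa$ are $O(\eta^2)$, so its third derivatives are $O(h\nu)$ on the ball of radius $h$. The error in (13) improves to $O(h^4\nu)$, and $\kappa''(\tau)=\Gamma_t+O(h^2\nu)$.

The functions $\psi'(d)$, $d\psi(d)$ and $\{1-2\Psi(d)\}\psi(d)$ are all $O(|d|)$. Hence the derivatives of $\bar\gamma(t)$ and $\Gamma_t$ in $t$ are $O(|t|+k/n)$. It follows that
$$\bar\gamma(t)=D+O(h^2\nu),\qquad \Gamma_t=\Gamma_0+O(h^2\nu),\qquad x_t=-Dr+O(h^3\nu).$$
Altogether, $q^*(z)\ge\varphi_V(z)(1-Ch^4\nu)$ on $|z|\le c_2\sqrt N$. Integrating as in the proof of Theorem 1 gives $d_{TV}(U,N(0,V))\le C\nu$.

By (7) and (8), we conclude that
$$d_{TV}\big(U^*,N(\beta,\Sigma^*)\big)\le C(k^{-2}+n^{-1}+k^2/n^2).$$
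Since $n^{-1}=k^{-1/2}(k^{-2}\cdot k^3/n^2)^{1/2}$, the last two terms are $o(\min\{1,k^{-2}+k^3/n^2\})$. By (5), $|\beta|=O(k^3/n^2)$, and this order is exact when $\nabla^2m(\mathbf x_0)\ne0$. Moreover, $\|\Sigma^*-\Sigma\|\asymp|N-\pi k^2|/k^2$. Both assertions now follow from (8) and the triangle inequality. $\square$

***Proof of Corollary 1.*** Conditions (C1)–(C4) hold for large $n$. By (5) and (6), the normal approximation to $k(\hat a-\tilde a)$ has mean $O(k^3/n^2)$. Its standard deviation is $(\Sigma_{11}+\Sigma_{22}-2\Sigma_{12})^{1/2}\{1+O(1/k+k/n)\}$.

The normal hazard rate at $x$ is at most $C(1+|x|)$, and $\Phi^{-1}(1-\alpha/2)\le CL_\alpha^{1/2}$. The normal probability of rejection is therefore
$$\alpha\exp\big\{O\big(L_\alpha/k+L_\alpha k/n+L_\alpha^{1/2}k^3/n^2\big)\big\}.$$
The term $L_\alpha k/n$ is the geometric mean of the two terms of $\vartheta_n$, so this probability is $\alpha\{1+O(\vartheta_n)\}$. It exceeds $\exp(-N^{1/3})$ for large $n$, because $L_\alpha=o(k^{2/3})$. Theorem 2 completes the proof. $\square$
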